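\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{propos}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newenvironment{pf}{\noindent\emph{Proof:} }{\hfill$\square$\medskip}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A larger range and a tail threshold for perfect simulation of a
continuous one-dimensional loss network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A loss network on $\R$ with arrival rate $\lambda$ and length
distribution $\pi$ can be sampled exactly by the clan of ancestors
method when there is no backward oriented percolation. If $\pi$ has
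finite first and second moments $\rho_1$ and $\rho_2$, we show that
this is the case whenever $\lambda^2\rho_2<2e^{-\lambda\rho_1/2}$. This
improves the bound of Garcia and Mari\'c for every such $\pi$. We also
show that a finite moment of any order greater than one excludes
percolation for small $\lambda$, that a finite mean does not, and we
locate the borderline tail.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the continuous loss network of Kelly (1991), calls are intervals of
an infinite cable. Their left endpoints arrive as a Poisson process
with rate $\lambda$ per unit of length and time. Independently, each
call has a length with distribution $\pi$ and an exponential duration
with mean one. A call is refused if accepting it would put more than
$C$ calls over some point of the cable. We write $\rho_1$ and $\rho_2$
for the first two moments of $\pi$, and we assume throughout that
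$\rho_1<\infty$.

Ferrari and Garcia (1998) proved uniqueness of the invariant measure
for small $\lambda$ when $\pi$ has a third moment. Fern\'andez, Ferrari
and Garcia (2002) gave an algorithm that samples this measure exactly
in a bounded window. It first generates the \emph{clan of ancestors},
which consists of the past call attempts that might affect the window,
and then decides which of them were accepted. The clans are finite when
there is no \emph{backward oriented percolation}. The range of the
algorithm is therefore given by the critical value
$\lambda_c=\lambda_c(\pi)$ of this percolation model, which does not
depend on $C$.

The known lower bounds for $\lambda_c$ come from branching processes.
Fern\'andez, Ferrari and Garcia (2002) obtained $1/(\rho_2+\rho_1+1)$,
and Garcia and Mari\'c (2003) obtained
$\lambda_c^*=1/(\rho_1+\sqrt{\rho_2})$. Using a branching process that
remembers two generations, Garcia and Mari\'c (2005, 2006) reached
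\begin{equation}\label{eq:old}
\lambda_c\ \ge\ \lambda_c^{**}=\frac{4}{3\rho_1+\sqrt{\rho_1^2+8\rho_2}},
\end{equation}
which is the best earlier bound we know of. Their simulations suggest
that it is far from the true value. None of these bounds gives any
information when $\rho_2=\infty$.

We improve \eqref{eq:old} in two ways. In Section \ref{sec:edge} we
follow the rightmost descendant of a half-line instead of counting
ancestors. For $\rho_2<\infty$ this gives
\begin{equation}\label{eq:new}
\lambda_c\ \ge\ \lambda_c^\sharp\ >\ \lambda_c^{**},\qquad
\mbox{where $\lambda_c^\sharp$ is the positive root of }\
\lambda^2\rho_2=2e^{-\lambda\rho_1/2}.
\end{equation}
Theorem \ref{thm:edge} is somewhat stronger. It raises the bound from
$2/3$ to $1.12$ for calls of unit length, and from $1.247$ to $2.02$
for $\pi=U(0,1)$.

Next we remove the second moment assumption. Let
$\theta=\sqrt{8\log 2}$. For $\beta\in\R$ define
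\begin{equation}\label{eq:psi}
\Psi_\beta(u)=u\,\exp\left\{\theta\sqrt{\log u}\,
\Big(1-\frac{\beta}{(\log\log u)^2}\Big)\right\},\qquad u\ge16,
\end{equation}
and $\Psi_\beta(u)=\Psi_\beta(16)$ for $u<16$. Theorems
\ref{thm:heavy} and \ref{thm:zero} show that
\begin{align}
\lambda_c>0&\quad\mbox{if $\textstyle\int\Psi_\beta\,d\pi<\infty$ for some $\beta<1/2$,}
\label{eq:pos}\\
\lambda_c=0&\quad\mbox{if, for some $\beta>1/2$, $\pi([u,\infty))\ge1/\Psi_\beta(u)$
for all large $u$.}\label{eq:zero}
\end{align}
Thus a moment of any order $p>1$ is enough for the algorithm to work at
small rates, and the constants $\theta$ and $1/2$ are both optimal. The
quantitative form of \eqref{eq:pos} also shows that, among
distributions with $\rho_2<\infty$, the ratio
$\lambda_c/\lambda_c^{**}$ tends to infinity with $\rho_2/\rho_1^2$.

Bounding a critical value through the drift of an edge, after filling
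in the region behind it, is a classical method for oriented percolation
and the contact process; see Durrett (1984) and Ziezold and
Grillenberger (1988). The closest result to \eqref{eq:pos} concerns
another model. Fontes, Mountford, Ungaretti and Vares (2023, Theorem
1.1) proved that the renewal contact process on $\Z$ has a positive
critical value if the time $V$ between cures satisfies
$\E[Ve^{\theta'\sqrt{\log V}};V\ge1]<\infty$ for some
$\theta'>\sqrt{8\log2}$. There the heavy tail is in time, and the proof
is a recursion on crossings of boxes. Here the heavy tail is in space,
and we prove \eqref{eq:pos} by cutting chains of ancestors at their
longest call.

\section{The loss network}

A \emph{call} is an interval $\gamma=[x,x+u]$ with $u>0$. A
configuration $\eta$ is a counting measure on calls such that finitely
many calls meet each bounded set. Let $M(\gamma,\eta)=1$ if every point
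of $\gamma$ lies in fewer than $C$ calls of $\eta$, and
$M(\gamma,\eta)=0$ otherwise. The network has generator
\[
\mathcal AF(\eta)=\lambda\int\!\!\int M(\gamma,\eta)
\big(F(\eta+\delta_\gamma)-F(\eta)\big)\,dx\,\pi(du)
+\int\big(F(\eta-\delta_\gamma)-F(\eta)\big)\,\eta(d\gamma).
\]
Taking $M\equiv1$ gives the \emph{free process}, and all our arguments
concern that process. We put $\bar\pi(z)=\pi([z,\infty))$, so that
\[
\int_0^\infty\bar\pi(z)\,dz=\rho_1,\qquad
\int_0^\infty z\,\bar\pi(z)\,dz=\frac{\rho_2}{2}.
\]
The letter $K$ denotes finite constants that may change from line to
line.

\section{Graphical construction and chains of ancestors}

Take a Poisson process of points $(x,u,b,s)$ in
$\R\times(0,\infty)\times\R\times(0,\infty)$ with intensity
$\lambda\,dx\,\pi(du)\,db\,e^{-s}ds$. Each point represents the
rectangle $[x,x+u]\times[b,b+s]$. This rectangle has \emph{basis}
$[x,x+u]$ and \emph{length} $u$, is \emph{born} at time $b$, and is
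\emph{alive} during $[b,b+s]$. Its left and right endpoints are those
of its basis. We use the following terms.
\begin{itemize}
\item $R'$ is a \emph{parent} of $R$, written $R'\to R$, if $R'$ is
born before $R$ and $R'\cap R\ne\emptyset$. In that case the bases
intersect and $R'$ is alive when $R$ is born.
\item A \emph{chain} is a finite sequence $R_1\to\cdots\to R_n$. An
\emph{infinite backward chain} ending at $R_0$ is a sequence
$\cdots\to R_2\to R_1\to R_0$.
\item The first generation of ancestors of a point of $\R^2$ consists
of the rectangles containing it. Each later generation consists of the
parents of the previous one. There is \emph{backward oriented
percolation} if some point has no empty generation.
\end{itemize}

By ergodicity, percolation has probability zero or one, and this
probability is nondecreasing in $\lambda$. Let $\lambda_c$ be the
supremum of the $\lambda\ge0$ for which it is zero. Multiplying all
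lengths by a constant divides $\lambda_c$ by that constant.

Fern\'andez, Ferrari and Garcia (2001, 2002) showed that if there is
almost surely no backward oriented percolation, then for each $C$ the
network has a unique invariant measure, and their algorithm returns an
exact sample of it in any bounded window. These conclusions therefore
hold under each of the sufficient conditions below.

\begin{lem}\label{lem:chain}
Almost surely, backward oriented percolation occurs if and only if
there is an infinite backward chain, and along every such chain the
birth times tend to $-\infty$.
\end{lem}

\begin{pf}
Fix an integer $m\ge1$. The bases of the rectangles alive at some time
in $[-m,m]$ form a stationary Boolean model on $\R$ with rate
$\lambda(2m+1)$ and mean length $\rho_1<\infty$. Finitely many of them
meet any bounded set. Hence every point lies in finitely many
rectangles and every rectangle has finitely many parents. K\"onig's
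lemma gives the first claim.

In this Boolean model a given point is uncovered with positive
probability. By ergodicity all components are bounded, so each contains
finitely many bases. Thus no infinite chain has all its births in
$[-m,m]$.
\end{pf}

We will use the Mecke formula (Last and Penrose, 2017, Theorem 4.1): if
$\mathcal N$ is a Poisson process with $\sigma$-finite intensity $\mu$
and $\varphi\ge0$ is measurable, then
$\E\sum_{R\in\mathcal N}\varphi(R,\mathcal N)
=\int\E\,\varphi(R,\mathcal N+\delta_R)\,\mu(dR)$.

\section{Dominating the descendants of a half-line by a particle
system. Critical value.}\label{sec:edge}

In this section $\rho_2<\infty$. Let $\mathbf R^-$ be the set of
rectangles that are alive at time $0$ and have left endpoint at most
$0$. Consider the chains $R_0\to\cdots\to R_n$, $n\ge0$, such that
$R_0\in\mathbf R^-$, the other members are born after time $0$, and
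$R_n$ is alive at time $t$. Let $r_t$ be the supremum of the right
endpoint of $R_n$ over these chains.

\begin{lem}\label{lem:edge}
If $r_t\to-\infty$ in probability, then almost surely there is no
backward oriented percolation.
\end{lem}

\begin{pf}
Let $p_m$ be the probability that an infinite backward chain ends at a
rectangle that is alive at time $t$ and whose basis meets $[-m,m]$. By
stationarity $p_m$ does not depend on $t$. Take $t>0$. By Lemma
\ref{lem:chain}, such a chain has a latest member born at or before
time $0$, and this member is alive at time $0$. Either its left
endpoint is at most $0$, and then $r_t\ge-m$, or its right endpoint is
at least $0$. By reflection symmetry, $p_m\le2\P(r_t\ge-m)$. Letting
$t\to\infty$ gives $p_m=0$ for all $m$. Every rectangle is alive at
some rational time, so there is no infinite backward chain.
\end{pf}

We bound $r_t$ by the position $X_t$ of the rightmost particle in a
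system of immobile particles on $\R$. A particle either sits at the
right endpoint of a rectangle and dies with it, or is an \emph{extra}
particle with an independent exponential lifetime of mean one. Finitely
many particles are \emph{tagged}, always including the rightmost one.
The rules are as follows.
\begin{itemize}
\item At time $0$, place a particle for each rectangle of
$\mathbf R^-$ and an extra particle at $0$. Tag the particles in
$[0,\infty)$. Then add untagged extra particles on $(0,X_0)$ according
to an independent Poisson process with rate $\lambda$.
\item A rectangle born at time $t>0$ with right endpoint less than
$X_{t-}$ creates an untagged particle.
\item A rectangle born at time $t>0$ whose basis contains $X_{t-}$
creates a tagged particle, which becomes the rightmost one. We then add
untagged extra particles on $(X_{t-},X_t)$ according to an independent
Poisson process with rate $\lambda$.
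\item When the rightmost particle dies, the new rightmost particle is
tagged, if it was not already.
\end{itemize}
If $R'\to R$, where $R'$ has a particle and $R$ is born at time $t>0$,
then the left endpoint of $R$ is at most $X_{t-}$. So $R$ also gets a
particle. By induction along chains,
\begin{equation}\label{eq:dom}
r_t\le X_t .
\end{equation}

Describe the tagged particles by the position $X$ of the rightmost one
and the distances $0<d_1<\cdots<d_n$ from it to the others. If $n=0$,
put $d_1=\infty$.

\begin{propos}\label{prop:tag}
The tagged particles form a non-explosive Markov jump process with the
following transitions.
\begin{itemize}
\item[(a)] At rate $\lambda\bar\pi(z)\,dz$, $z>0$, a particle is added
at $X+z$.
\item[(b)] Each particle other than the one at $X$ is removed at rate
one.
\item[(c)] At rate one the particle at $X$ is removed. An independent
exponential variable $Y$ with mean $1/\lambda$ is drawn, and a particle
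is added at $X-Y$ if $Y<d_1$.
\end{itemize}
For every $t$, the number $n_t$ is stochastically dominated by a
Poisson variable with mean $\lambda\rho_1$.
\end{propos}

\begin{pf}
We check by induction that the following holds at time $0$ and just
after each jump of the tagged set. Given the history of the tagged set,
the untagged particles form a Poisson process with rate $\lambda$ on
$(-\infty,X)$, and all residual lifetimes are independent exponential
variables with mean one.

The right endpoints of $\mathbf R^-$ form a Poisson process with
intensity $\lambda$ on $(-\infty,0)$ and $\lambda\bar\pi(y)$ at $y>0$.
So the claim holds at time $0$, and $n_0$ is Poisson with mean
$\lambda\rho_1$.

Until the next jump, $X$ is constant. The time and cause of that jump
are determined by the lifetimes of the tagged particles and by the new
rectangles whose basis contains $X$. These rectangles are born with
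right endpoint in $X+dz$ at rate $\lambda\bar\pi(z)\,dz$. The untagged
particles evolve independently of all this, since they use only their
own lifetimes and the new rectangles with right endpoint less than $X$.
They are born at rate $\lambda\,dy$ on $(-\infty,X)$ and die at rate
one. Hence, given the time and cause of the jump, they still form a
Poisson process with rate $\lambda$ just before it.

In case (a), the extra particles extend this Poisson process up to
$X+z$. In case (b) it is unchanged. In case (c), let $Y$ be the
distance from $X$ to the nearest untagged particle, which is
exponential with mean $1/\lambda$. The new rightmost particle is at
$X-\min(Y,d_1)$. It is found by scanning leftwards from $X$, so the
untagged particles to its left are still Poisson. This completes the
induction.

Finally, $n$ increases by one at rate $\lambda\rho_1$ and decreases by
one at rate at least $n$. It is therefore dominated by a stationary
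$M/M/\infty$ queue with mean $\lambda\rho_1$. The total jump rate is
$\lambda\rho_1+n+1$, so there is no explosion.
\end{pf}

A tagged particle close to $X$ shortens the backward jump in (c). We
account for this by giving each such particle a weight. Fix
$\alpha\in(0,\lambda)$ and define
\[
h(\alpha)=\int_0^\infty e^{-\alpha z}\bar\pi(z)\,dz,\qquad
w(d)=\frac{\lambda-\alpha}{\lambda^2}\,e^{-\alpha d},\qquad
W=\sum_{i=1}^nw(d_i),\qquad\Phi=X+W.
\]

\begin{propos}\label{prop:drift}
The generator $\mathcal L$ of the tagged process satisfies
\[
\mathcal L\Phi\ \le\
\frac1\lambda\Big(\frac{\lambda^2\rho_2}2+(\lambda-\alpha)h(\alpha)-1\Big)
+\Big(\frac{\lambda}{\lambda-\alpha}-2-\lambda\big(\rho_1-h(\alpha)\big)\Big)W .
\]
\end{propos}

\begin{pf}
A jump of type (a) changes $\Phi$ by $z+w(z)-(1-e^{-\alpha z})W$. These
jumps contribute
\[
\frac{\lambda\rho_2}{2}+\frac{\lambda-\alpha}{\lambda}\,h(\alpha)
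-\lambda\big(\rho_1-h(\alpha)\big)W .
\]
Jumps of type (b) contribute $-W$. With $D=\min(Y,d_1)$, a jump of type
(c) changes $\Phi$ by
\[
-D+\sum_{i:\,d_i>D}w(d_i-D)-W .
\]
If $n=0$, this has mean $-1/\lambda$. If $n\ge1$, then
\[
-\E D+\E\big[w(d_1-Y);Y<d_1\big]
=-\frac{1-e^{-\lambda d_1}}{\lambda}
+\frac{e^{-\alpha d_1}-e^{-\lambda d_1}}{\lambda}
=-\frac1\lambda+\frac{\lambda}{\lambda-\alpha}\,w(d_1),
\]
and for $i\ge2$,
\[
\E\,w(d_i-D)\le w(d_i)\,\E e^{\alpha Y}=\frac{\lambda}{\lambda-\alpha}\,w(d_i).
\]
So type (c) contributes at most
$-1/\lambda+\frac{\lambda}{\lambda-\alpha}W-W$. Adding the three
contributions gives the result.
\end{pf}

\paragraph{Sub-criticality:}
Suppose that
\begin{equation}\label{eq:cond}
\frac{\lambda}{\lambda-\alpha}\le2+\lambda\big(\rho_1-h(\alpha)\big)
\qquad\mbox{and}\qquad
\frac{\lambda^2\rho_2}{2}+(\lambda-\alpha)h(\alpha)<1 .
\end{equation}
Then $\mathcal L\Phi\le-\delta$ for a constant $\delta>0$. Let $J_t$ be
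the sum of the values $z$ over the jumps of type (a) up to time $t$.
This is a compound Poisson process, and $J_t/t\to\lambda\rho_2/2$
almost surely.

The process $\Phi_t-J_t$ has drift at most $-\delta-\lambda\rho_2/2$.
It jumps at rate $\lambda\rho_1+n+1$. Its jumps are bounded in absolute
value by $(n+1)w(0)$ in cases (a) and (b), and by $Y+nw(0)$ in case
(c). Its martingale part $Z_t$ therefore satisfies
\[
\E Z_t^2\le K\int_0^t\E(1+n_s)^3\,ds\le Kt,
\]
by Proposition \ref{prop:tag}. In particular $Z_t/t\to0$ in
probability. Since $W\ge0$, \eqref{eq:dom} gives
\[
r_t\ \le\ \Phi_t\ \le\ \Phi_0+\Big(J_t-\frac{\lambda\rho_2}{2}t\Big)+Z_t-\delta t .
\]
Hence $r_t\to-\infty$ in probability, and Lemma \ref{lem:edge} applies.

For $\alpha=\lambda/2$ the first inequality in \eqref{eq:cond} always
holds, because $h(\alpha)\le\rho_1$. Since
$\alpha h(\alpha)=1-\int e^{-\alpha u}\pi(du)$, the second becomes
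\begin{equation}\label{eq:laplace}
\lambda^2\rho_2<2\int e^{-\lambda u/2}\,\pi(du).
\end{equation}
By Jensen's inequality, \eqref{eq:laplace} holds for
$\lambda<\lambda_c^\sharp$. On the other hand,
$\lambda=\lambda_c^{**}$ satisfies $\lambda\rho_1\le2/3$ and
\[
\lambda^2\rho_2=2\Big(1-\frac{\lambda\rho_1}2\Big)(1-\lambda\rho_1)
<2e^{-\lambda\rho_1/2},
\]
so $\lambda_c^{**}<\lambda_c^\sharp$. We have proved the following.

\begin{thm}\label{thm:edge}
Let $\rho_2<\infty$. If \eqref{eq:cond} holds for some
$\alpha\in(0,\lambda)$, and in particular if \eqref{eq:laplace} holds,
then almost surely there is no backward oriented percolation.
Consequently $\lambda_c\ge\lambda_c^\sharp>\lambda_c^{**}$.
\end{thm}

\noindent\textit{Remark:} Table \ref{tab} compares the bounds for three
distributions. For them $h(\alpha)$ equals $(1-e^{-\alpha})/\alpha$,
$(\alpha-1+e^{-\alpha})/\alpha^2$ and $1/(1+\alpha)$, respectively, so
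the pairs $(\lambda,\alpha)$ shown can be checked directly in
\eqref{eq:cond}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}\hline
$\pi$&$\lambda_c^*$&$\lambda_c^{**}$&$\lambda_c^\sharp$&
Bound from \eqref{eq:cond}&Simulation\\ \hline
Length $1$&0.500&0.667&1.079&1.12 \ ($\alpha=0.63$)&1.42\\ \hline
$U(0,1)$&0.928&1.247&1.925&2.02 \ ($\alpha=1.13$)&2.61\\ \hline
Exponential, mean $1$&0.414&0.562&0.815&0.86 \ ($\alpha=0.48$)&--\\ \hline
\end{tabular}
\caption{Lower bounds for $\lambda_c$. The last column gives the
non-rigorous estimates of Garcia and Mari\'c (2005).}\label{tab}
\end{table}

\section{Cutting a chain at its longest call. Heavy tails.}

From now on $\rho_2$ may be infinite. A long call has many parents, but
their clans overlap heavily. To make use of this, we measure the region
reached by chains of calls of length at most $u$ in units of $u$.

Replacing each length $v$ by $\max(v,1)$ only creates chains, and it
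does not change $\int\Psi_\beta\,d\pi$. Up to the statement of Theorem
\ref{thm:heavy} we may therefore assume that $\pi$ is concentrated on
$[1,\infty)$.

Given closed intervals $I,J$ and $t>0$, add two rectangles to the
Poisson process. The first has basis $I$, is born at time $0$, and has
an independent exponential lifetime with mean one. The second has basis
$J$ and is born at time $t$. Let $\tau_u^N(I,J,t)$ be the probability
that a chain leads from the first to the second through at most $N$
intermediate rectangles, all of length at most $u$. This probability
increases with $I$, $J$, $u$ and $N$. For $u\ge1$ put
\begin{gather*}
g_u^N(x,t)=\tau_u^N\big([0,u],[x,x+u],t\big),\qquad
\chi_u^N(t)=\frac1u\int_\R\Big(1+\frac{|x|}u\Big)g_u^N(x,t)\,dx,\\
B_u^N(t)=\int_0^t\chi_u^N(s)\,\chi_u^N(t-s)\,ds .
\end{gather*}
Since $g_u^0(x,t)=e^{-t}\one\{|x|\le u\}$, we have
$\chi_u^0(t)=3e^{-t}$.

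\begin{propos}\label{prop:rec}
For all $u\ge1$, $t>0$ and $N\ge0$,
\begin{align}
\chi_u^{N+1}(t)&\le24+10\lambda\int v\,B_v^N(t)\,\pi(dv),\label{eq:rec1}\\
\chi_u^{N+1}(t)&\le3e^{-t}+30\lambda u\int B_v^N(t)\,\pi(dv).\label{eq:rec2}
\end{align}
\end{propos}

\begin{pf}
Let $I=[0,u]$ and $J=[x,x+u]$. In a chain with at least one
intermediate rectangle, pick a longest intermediate one. Let its basis
be $Q=[y,y+v]$ and its birth time be $s$. It cuts the chain into two
chains, each with at most $N$ intermediate rectangles of length at most
$v$.

The existence of the first chain depends only on the lifetime of the
initial rectangle and on the rectangles born in $(0,s)$. The existence
of the second depends only on the lifetime of the chosen rectangle and
on the rectangles born in $(s,t)$. These two events are independent, so
the Mecke formula gives
\begin{equation}\label{eq:cut}
g_u^{N+1}(x,t)\le e^{-t}\one\{|x|\le u\}
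+\lambda\int_{[1,u]}\pi(dv)\int_0^tS_{v,s}(x)\,ds,
\end{equation}
where $S_{v,s}(x)=\int_\R\tau_v^N(I,Q,s)\,\tau_v^N(Q,J,t-s)\,dy$.

Suppose a chain starts from the basis $I$, and let $z\in I$ be a point
of the basis of its second member. The chain remains a chain if $I$ is
replaced by $[p,p+v]$ for any $p\in[z-v,z]$. These $p$ form a subset of
$[-v,u]$ of measure $v$. The same argument applies at the end $J$.
Therefore
\[
\tau_v^N(I,Q,s)\le\frac1v\int_{-v}^ug_v^N(y-p,s)\,dp,\qquad
\tau_v^N(Q,J,t-s)\le\frac1v\int_{-v}^ug_v^N(x+q-y,t-s)\,dq .
\]
Let $H$ be the convolution of $g_v^N(\cdot,s)$ and $g_v^N(\cdot,t-s)$,
and let $P=\chi_v^N(s)\chi_v^N(t-s)$. Then
\[
S_{v,s}(x)\le\frac1{v^2}\int_{-v}^u\int_{-v}^uH(x+q-p)\,dp\,dq,\qquad
\int H\le v^2P,\qquad\int|\xi|H(\xi)\,d\xi\le v^3P .
\]
The last bound uses $|x_1+x_2|\le v(1+|x_1|/v)(1+|x_2|/v)$. As
$u+v\le2u$,
\begin{equation}\label{eq:near}
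\frac1u\int_{|x|\le4u}\Big(1+\frac{|x|}u\Big)S_{v,s}(x)\,dx
\le\frac5u\cdot\frac{4u^2}{v^2}\cdot v^2P=20\,uP .
\end{equation}
If $|x|>4u$, then $\xi=x+q-p$ satisfies $|\xi|\ge|x|/2$, and so
$1+|x|/u\le5|\xi|/(2u)$. Hence
\begin{equation}\label{eq:far}
\frac1u\int_{|x|>4u}\Big(1+\frac{|x|}u\Big)S_{v,s}(x)\,dx
\le\frac5{2u^2}\cdot\frac{4u^2}{v^2}\cdot v^3P=10\,vP .
\end{equation}
Inserting \eqref{eq:near} and \eqref{eq:far} in \eqref{eq:cut} gives
\eqref{eq:rec2}. For \eqref{eq:rec1}, use $g_u^{N+1}\le1$ on
$|x|\le4u$, which contributes at most $24$, and use \eqref{eq:cut} and
\eqref{eq:far} on $|x|>4u$.
\end{pf}

\begin{propos}\label{prop:crit}
Let $f:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with
$f(t)\le t$. For $v\ge1$ put
\[
\kappa_v(t)=\min\{1,ve^{-f(t)}\},\qquad
\Gamma(v)=2v\int_0^\infty\kappa_v(s)\,e^{f(2s)-f(s)}\,ds .
\]
If $\lambda>0$ and $6250\,\lambda\int\Gamma\,d\pi\le1$, then almost
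surely there is no backward oriented percolation.
\end{propos}

\begin{pf}
Since $\kappa_1\le\kappa_v\le v\kappa_1$, the hypothesis implies that
$\Gamma$ is finite everywhere. Writing $*$ for convolution in time, we
have
\begin{equation}\label{eq:kappa}
v\,(\kappa_v*\kappa_v)(t)\le v\int_0^\infty\kappa_v\le\Gamma(v),\qquad
(\kappa_v*\kappa_v)(t)\le\Gamma(v)\,e^{-f(t)} .
\end{equation}
The first two inequalities are immediate. For the last, symmetry gives
\[
(\kappa_v*\kappa_v)(t)\le2v\,e^{-f(t)}\int_0^{t/2}\kappa_v(s)\,e^{f(t)-f(t-s)}\,ds,
\]
and concavity gives $f(t)-f(t-s)\le f(2s)-f(s)$ for $s\le t/2$.

We claim that $\chi_u^N\le25\kappa_u$ for all $u\ge1$ and $N\ge0$. For
$N=0$ this follows from $f(t)\le t$. If it holds for $N$, then
$B_v^N\le625\,\kappa_v*\kappa_v$. Proposition \ref{prop:rec} and
\eqref{eq:kappa} then give
\[
\chi_u^{N+1}(t)\le24+1,\qquad
\chi_u^{N+1}(t)\le3e^{-t}+3ue^{-f(t)}\le25\,ue^{-f(t)},
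\]
which proves the claim.

Let $\tau_u=\lim_N\tau_u^N$. If $v\le u$ and $|J|\le u$, we may enlarge
both bases to length $u$ and use monotone convergence to get
\begin{equation}\label{eq:total}
\int_0^\infty\!\!\int_\R\tau_u\big([y,y+v],J,s\big)\,dy\,ds
\le25\,u\int_0^\infty\kappa_u\le25\,\Gamma(u).
\end{equation}
Add to the process a fixed rectangle $R$ with basis $J$. By the Mecke
formula and \eqref{eq:total}, the following sets are almost surely
finite.
\begin{itemize}
\item For each integer $u\ge|J|$, the set of rectangles from which a
chain with all lengths at most $u$ leads to $R$. Its mean size is at
most $25\lambda\Gamma(u)$.
\item The set of rectangles $R'$ from which a chain with no member
longer than $R'$ leads to $R$. Its mean size is at most
$25\lambda\int\Gamma\,d\pi$.
\end{itemize}
Consider an infinite backward chain ending at $R$. If its lengths are
bounded, it has infinitely many members in a set of the first kind. If
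they are unbounded, it has infinitely many members in the second set.
So almost surely no such chain exists. By the Mecke formula again,
almost surely no rectangle of the process is the end of an infinite
backward chain.
\end{pf}

\paragraph{Choice of $f$:}
For large $\sigma$ write $L=\log\sigma$ and define
\[
F(\sigma)=\frac{\sigma^2}{2\log2}\Big(1+\frac1L\Big),\qquad
G(\sigma)=\sigma+F(\sigma+\log2)-F(\sigma).
\]
Then $F'(\sigma)=\frac{\sigma}{\log2}\big(1+\frac1L-\frac1{2L^2}\big)$
and $F''(\sigma)\to1/\log2$, so $G'(\sigma)\to2$. Fix $\sigma_0$ such
that, for $\sigma\ge\sigma_0$,
\[
4\le F'\le F\le e^\sigma,\qquad F''\le F',\qquad 1\le G'\le3 .
\]
Let $f(t)=F(\log t)$ for $t\ge e^{\sigma_0}$, and let $f$ be linear on
$[0,e^{\sigma_0}]$ with $f(0)=0$. The conditions on $F$ make $f$
concave and increasing, with $f(t)\le t$.

Let $v=e^{F(\sigma)}$ with $\sigma\ge\sigma_0$. Substituting $s=e^y$ in
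the definition of $\Gamma$, we obtain
\[
\frac{\Gamma(v)}{2v}\le K+\int_{\sigma_0}^\sigma e^{G(y)}\,dy
+\int_\sigma^\infty e^{G(y)-F(y)+F(\sigma)}\,dy\le K+2e^{G(\sigma)} .
\]
As $\sigma\to\infty$,
\begin{align*}
G(\sigma)&=2\sigma\Big(1+\frac1{2L}-\frac1{4L^2}\Big)+O(1),\\
\theta\sqrt{\log v}&=2\sigma\sqrt{1+\frac1L}
=2\sigma\Big(1+\frac1{2L}-\frac1{8L^2}+O(L^{-3})\Big),
\end{align*}
and $\log\log v=2L+O(1)$. Hence
\[
G(\sigma)=\theta\sqrt{\log v}\,\Big(1-\frac{1+o(1)}{8L^2}\Big)
=\theta\sqrt{\log v}\,\Big(1-\frac{1/2+o(1)}{(\log\log v)^2}\Big).
\]
The function $\Gamma$ is increasing and does not depend on $\pi$. So
for every $\beta<1/2$ there is a constant $K_\beta$ with
$\Gamma\le K_\beta\Psi_\beta$ on $[1,\infty)$. Proposition
\ref{prop:crit} now yields the result of this section.

\begin{thm}\label{thm:heavy}
For every $\beta<1/2$ there is $c_\beta>0$ such that every length
distribution $\pi$ with $\int\Psi_\beta\,d\pi<\infty$ satisfies
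\[
\lambda_c\ \ge\ \frac{c_\beta}{\int\Psi_\beta\,d\pi}.
\]
In particular, $\lambda_c>0$ if $\pi$ has a finite moment of some order
$p>1$.
\end{thm}

The theorem also improves the order of magnitude of \eqref{eq:old} for
widely dispersed lengths.

\begin{cor}
There is a universal constant $c>0$ such that, if $\rho_2<\infty$,
\[
\lambda_c\ \ge\ \frac{c}{\rho_1}\,
\exp\Big\{-\theta\sqrt{\log(\rho_2/\rho_1^2)}\Big\}.
\]
Consequently $\lambda_c/\lambda_c^{**}\to\infty$ as
$\rho_2/\rho_1^2\to\infty$.
\end{cor}

\begin{pf}
By scaling, assume $\rho_1=1$, so that $\rho_2\ge1$. For $u>\rho_2$ put
$y=\log(u/\rho_2)$. Then
$\sqrt{\log u}\le\sqrt{\log\rho_2}+\sqrt y$ and
$\theta\sqrt y\le y+\theta^2/4=y+\log4$. It follows that, for all
$u\ge16$,
\[
\Psi_0(u)\le u\,(1+4u/\rho_2)\,e^{\theta\sqrt{\log\rho_2}} .
\]
Thus $\int\Psi_0\,d\pi\le\Psi_0(16)+5e^{\theta\sqrt{\log\rho_2}}$, and
Theorem \ref{thm:heavy} with $\beta=0$ gives the bound. The last claim
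follows from $\lambda_c^{**}\le\sqrt{2/\rho_2}$.
\end{pf}

\section{Percolation at every arrival rate}

We now show that Theorem \ref{thm:heavy} fails for every $\beta>1/2$.
The idea is to reverse the cutting of the previous section: a long call
joins two chains into one that lasts almost twice as long.

For $T\ge1$, say that the box $I\times(s,s+T)$ is \emph{crossed} if
there is a chain $R_1\to\cdots\to R_n$, $n\ge1$, such that all left
endpoints are in $I$, all births are in $(s,s+T)$, $R_1$ is born before
$s+1$, and $R_n$ is alive at time $s+T$. Let $q(\ell,T)$ be the
probability that $[0,\ell)\times(0,T)$ is crossed.

Initial segments of a crossing cross the shorter boxes, so $q$ is
nonincreasing in $T$. A single rectangle with a long life can cross a
box, so $q(\ell,T)\to1$ as $\ell\to\infty$ with $T$ fixed.

Given $\ell$, let $I_i=[i\ell,(i+1)\ell)$. A \emph{bridge} for $I_i$ is
a rectangle with left endpoint in $I_{i-2}$, length at least $4\ell$
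and lifetime at least one. Its basis contains
$I_{i-1}\cup I_i\cup I_{i+1}$. Bridges for $I_i$ are born at rate
\[
\nu(\ell)=\lambda e^{-1}\ell\,\bar\pi(4\ell),
\]
independently of the rectangles with left endpoint in $I_i$.

\begin{lem}\label{lem:block}
There is a universal $\eps\in(0,1/2)$ with the following property. If
$q(\ell,T)\ge1-\eps$ and $\nu(\ell)T\ge2\log(1/\eps)$ for some $\ell>0$
and $T\ge1$, then backward oriented percolation occurs almost surely.
\end{lem}

\begin{pf}
Call $(i,j)\in\Z^2$ \emph{good} if a bridge for $I_i$ is born during
$(jT/2,(j+1)T/2)$ and the box $I_i\times(s,s+T)$ is crossed, where $s$
is the birth time of the first such bridge $V_{i,j}$. This event has
probability at least $(1-\eps)^2$. It depends only on the rectangles
with left endpoint in $I_{i-2}\cup I_i$ that are born during
$(jT/2,(j+3)T/2)$. So sets of sites at sup-distance at least $3$ are
independent.

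Suppose that $(i,j)$ and $(i',j+1)$ are good, with $|i'-i|=1$. The
bridge $V_{i,j}$ followed by the crossing is a chain whose lives cover
$[s,s+T]$ and whose bases all meet $I_i$. The bridge $V_{i',j+1}$ is
born during $(s,s+T)$ and its basis contains $I_i$. It therefore has a
parent in that chain, so a chain leads from $V_{i,j}$ to $V_{i',j+1}$.
Thus an infinite path of good sites with steps $(\pm1,-1)$ gives an
infinite backward chain.

Independent site percolation on $\Z^2$ has such a path with positive
probability for some density $p<1$ (Durrett, 1984). A random field with
a fixed finite range of dependence dominates the independent field of
density $p$ once its marginals are close enough to one (Liggett,
Schonmann and Stacey, 1997). So for small $\eps$ percolation has
positive probability, and hence probability one.
\end{pf}

We keep this $\eps$ for the rest of the section.

\begin{lem}\label{lem:double}
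Suppose that $q(\ell,T)\ge1-\eps$ and $0<\Delta\le T-1$. If $m$ is an
integer with $m\,(1-e^{-\nu(\ell)\Delta})\ge4\log(1/\eps)$, then
$q(3m\ell,\,2T-\Delta)\ge1-\eps$.
\end{lem}

\begin{pf}
With probability $1-e^{-\nu(\ell)\Delta}$, a bridge for $I_2$ is born
during $(T-\Delta,T)$. Condition on the birth time $s$ of the first
one. The boxes $I_2\times(0,s)$ and $I_2\times(s,s+T)$ are crossed
independently, each with probability at least $1/2$. If both are
crossed, then the first crossing, the bridge and the second crossing
together cross $[0,3\ell)\times(0,s+T)$. Hence
\[
q(3\ell,2T-\Delta)\ge\tfrac14\big(1-e^{-\nu(\ell)\Delta}\big).
\]
The interval $[0,3m\ell)$ provides $m$ independent trials. All of them
fail with probability at most $\eps$.
\end{pf}

\paragraph{Iterating the construction:}
Suppose that $\beta>1/2$ and $\bar\pi(u)\ge1/\Psi_\beta(u)$ for all
large $u$. Fix $\lambda>0$ and assume, for a contradiction, that there
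is no percolation.

Put $T_2=4$ and, for $k\ge2$, put $\Delta_k=T_k/k^2$ and
$T_{k+1}=2T_k-\Delta_k$. Then $2^{-k}T_k$ has a positive limit. Choose
$\ell_2$ with $q(\ell_2,T_2)\ge1-\eps$. Define
$\ell_{k+1}=3m_k\ell_k$, where $m_k$ is the least integer allowed in
Lemma \ref{lem:double} for $(\ell_k,T_k,\Delta_k)$. Then $\ell_k$
increases to infinity and $q(\ell_k,T_k)\ge1-\eps$ for all $k$.

By Lemma \ref{lem:block}, $\nu(\ell_k)T_k<2\log(1/\eps)$ for all $k$.
Hence $\nu(\ell_k)\Delta_k$ is bounded, and so
$m_k\le K/(\nu(\ell_k)\Delta_k)$. This gives
\[
\ell_{k+1}\le\frac{Kk^2\,2^{-k}}{\bar\pi(4\ell_k)}
\le Kk^2\,2^{-k}\,\Psi_\beta(4\ell_k).
\]
Here and below, $k$ is large. Write
$x_k=\log(4\ell_k)=\frac12a_k^2\log2$ with $a_k>0$, so that
$\theta\sqrt{x_k}=2a_k\log2$. Taking logarithms,
\begin{equation}\label{eq:a}
a_k^2<a_{k+1}^2\le a_k^2+4a_k\Big(1-\frac{\beta}{\log^2x_k}\Big)-2k+K\log k .
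\end{equation}
This implies $a_k\ge k/3$ and $a_{k+1}\le a_k+2$. Therefore
$\log x_k=2\log k+O(1)$. Fix $\beta'\in(1/2,\beta)$. Applying
$\sqrt{a^2+b}\le a+b/(2a)$ to \eqref{eq:a}, we get
\[
a_{k+1}\le a_k+2-\frac{k}{a_k}-\frac{\beta'}{2\log^2k}.
\]
In terms of $y_k=a_k/k$, this reads
\begin{equation}\label{eq:y}
(k+1)(y_{k+1}-y_k)\le-\frac{(y_k-1)^2}{y_k}-\frac{\beta'}{2\log^2k}.
\end{equation}
So $y_k$ is eventually strictly decreasing, and it is bounded below by
$1/3$. Its limit must be $1$, by \eqref{eq:y} and the divergence of
$\sum1/k$. In particular $z_k=(y_k-1)\log k$ is positive for large $k$.

We finish with a discrete form of the Riccati argument behind Kneser's
oscillation criterion. We have
$z_{k+1}-z_k\le(y_{k+1}-y_k)\log k+(y_k-1)/k$. By \eqref{eq:y},
\[
(k+1)(\log k)(z_{k+1}-z_k)
\le\Big(1+\frac1k\Big)z_k-\frac{z_k^2}{y_k}-\frac{\beta'}2
\le\frac{y_k}4\Big(1+\frac1k\Big)^2-\frac{\beta'}2 .
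\]
The right side tends to $1/4-\beta'/2<0$. Since
$\sum1/(k\log k)=\infty$, it follows that $z_k\to-\infty$. This
contradicts $z_k>0$ and proves the following.

\begin{thm}\label{thm:zero}
If, for some $\beta>1/2$, $\pi([u,\infty))\ge1/\Psi_\beta(u)$ for all
large $u$, then backward oriented percolation occurs almost surely for
every $\lambda>0$.
\end{thm}

\noindent\textit{Remark:} Each $\Psi_\beta$ is eventually increasing,
and $\Psi_\beta(2u)/\Psi_\beta(u)$ is bounded. Also
$\sum_j\Psi_{\beta''}(2^j)/\Psi_\beta(2^j)<\infty$ for
$\beta''>\beta$. So a distribution with $\bar\pi(u)=1/\Psi_\beta(u)$
for large $u$ has a finite mean and integrates $\Psi_{\beta''}$ for
every $\beta''>\beta$. For such a distribution, $\lambda_c>0$ if
$\beta<1/2$ and $\lambda_c=0$ if $\beta>1/2$.

\section{Conclusion}

For every length distribution with a finite second moment, the clan of
ancestors algorithm terminates on a strictly larger range of arrival
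rates than \eqref{eq:old} guarantees. For unit and uniform lengths,
Theorem \ref{thm:edge} closes more than half of the gap between
\eqref{eq:old} and the simulated critical values.

The algorithm also terminates at small rates for many distributions
with infinite variance. A finite mean is not enough, however. Theorems
\ref{thm:heavy} and \ref{thm:zero} place the borderline at the tail
$1/\Psi_{1/2}$, and they leave that tail itself undecided. Theorem
\ref{thm:zero} concerns the clan of ancestors only and does not imply
that the network has more than one invariant measure.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Durrett, R. (1984). Oriented percolation in two dimensions.
\emph{Ann. Probab.} \textbf{12}, 999--1040.

Fern\'andez, R., Ferrari, P. A. and Garcia, N. L. (2001). Loss network
representation of Peierls contours. \emph{Ann. Probab.} \textbf{29},
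902--937.

Fern\'andez, R., Ferrari, P. A. and Garcia, N. L. (2002). Perfect
simulation for interacting point processes, loss networks and Ising
models. \emph{Stochastic Process. Appl.} \textbf{102}, 63--88.

Ferrari, P. A. and Garcia, N. L. (1998). One-dimensional loss networks
and conditioned $M/G/\infty$ queues. \emph{J. Appl. Probab.}
\textbf{35}, 963--975.

Fontes, L. R., Mountford, T. S., Ungaretti, D. and Vares, M. E. (2023).
Renewal contact processes: phase transition and survival.
\emph{Stochastic Process. Appl.} \textbf{161}. arXiv:2101.06207.

Garcia, N. L. and Mari\'c, N. (2003). Ergodicity conditions for a
continuous one-dimensional loss network. \emph{Bull. Braz. Math. Soc.}
\textbf{34}, 349--360.

Garcia, N. L. and Mari\'c, N. (2005). Improved bounds for perfect
simulation of a continuous one-dimensional loss network.
arXiv:math/0504254.

Garcia, N. L. and Mari\'c, N. (2006). Existence and perfect simulation
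of one-dimensional loss networks. \emph{Stochastic Process. Appl.}
\textbf{116}.

Kelly, F. P. (1991). Loss networks. \emph{Ann. Appl. Probab.}
\textbf{1}, 319--378.

Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson
Process}. Cambridge University Press.

Liggett, T. M., Schonmann, R. H. and Stacey, A. M. (1997). Domination
by product measures. \emph{Ann. Probab.} \textbf{25}, 71--95.

Ziezold, H. and Grillenberger, C. (1988). On the critical infection
rate of the one-dimensional basic contact process: numerical results.
\emph{J. Appl. Probab.} \textbf{25}, 1--8.
\endgroup

\end{document}
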